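# Near-Minimax Semi-Supervised Learning on Every Graph at Every Label Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace learning degenerates when labels are scarce, and the methods designed to replace it are not known to be nearly as accurate as a given graph allows. We give a polynomial-time learner that is, on every weighted graph or hypergraph, at every label rate $\beta$, and for any number of classes. Suppose that some learner, with unlimited computation, guarantees an error bound that is concave in the cut size of the true labeling. With a constant factor more labels, our learner meets that bound up to a factor $O(\sqrt{\log(2/\beta)})$ and $O(1/\beta)$ additional mistakes. The factor does not depend on the size of the graph, and the cut size need not be known. On planar graphs the factor is constant. The learner is kernel regression with a least favorable kernel of negative type. The main step of the analysis converts any such kernel into a random labeling of small cut that no learner can predict. We also show that a smaller factor, from a learner that certifies its error, would improve on the Arora–Rao–Vazirani bound for balanced separators.

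**Keywords:** semi-supervised learning, graph learning, minimax risk, semidefinite programming

## 1 Introduction

Graph-based semi-supervised learning starts from a similarity graph on the data and the labels of a few random vertices. Its basic assumption is that little edge weight runs between different classes. The task is to turn this assumption into accurate predictions from as few labels as possible.

Laplace learning (Zhu et al., 2003) extends the labels harmonically. At low label rates the extension is nearly constant (Nadler et al., 2009; Calder et al., 2020b). Proposed remedies include Poisson learning (Calder et al., 2020a) and $p$-conductance learning (Robertson et al., 2025). Holtz et al. (2023) observed that Poisson learning loses accuracy at high label rates, and sought one method for all rates. They impose the labels on Laplacian Eigenmaps, which gives a quadratic program on a Stiefel manifold, and they report good accuracy at low, medium and high rates. Later work has studied this optimization problem (Chen et al., 2024), which is NP-hard for general matrices (Shu, 2026). The statistical question behind it has remained: *can one efficient method be nearly optimal on every graph and at every label rate?*

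Known guarantees on general graphs do not answer this. The bounds for minimum cuts and Laplacian regularization (Blum and Chawla, 2001; Hanneke, 2006; Johnson and Zhang, 2007) are not matched by lower bounds on each graph. The closest result is that of Cesa-Bianchi et al. (2013). They determine the optimal number of *online* mistakes, up to logarithmic factors, in terms of a resistance-weighted cut size. That quantity grows with the number of scattered exceptional vertices, so the resulting batch bound is vacuous until the labels outnumber those vertices. Label selection (Guillory and Bilmes, 2009; John et al., 2026) is a different problem, in which the learner picks the labeled set and the labeling is worst-case for that set.

### 1.1 Contribution

We answer the question affirmatively. Like the Stiefel method, our learner embeds the vertices subject to a smoothness constraint. It chooses the embedding that is *hardest* to interpolate from a random sample, and then interpolates in it.

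1. We give a polynomial-time learner that is within a factor $O(\sqrt{\log(2/\beta)})$ of optimal on every graph and hypergraph, using a constant factor more labels (Theorem 1). To our knowledge, no polylogarithmic guarantee of this kind for random labels has appeared before.
2. We show that one convex program determines the optimal error up to these factors (Theorem 9). This requires a lower bound against all learners on each individual graph.
3. We show that the exact Stiefel estimator can be polynomially far from optimal, that nearest-neighbor rules lose a factor $\Omega(\log n)$, and that improving our factor with a certificate would improve on Arora et al. (2009).

Several ideas are borrowed. Comparing linear estimators with a least favorable Gaussian prior is classical for convex parameter sets (Donoho et al., 1990; Juditsky and Nemirovski, 2018). Proposition 4 is a form of the structure theorem of Arora et al. (2009). Its proof uses the variance of a Gaussian maximum, as do Barak and Steurer (2016), and bounds in terms of ball sizes appear in Manurangsi and Trevisan (2018) and Chang et al. (2025). Proposition 5 rests on the area theorem of coding theory (Ashikhmin et al., 2004). What is new in the analysis is that the rounding preserves *conditional* uncertainty given a random sample, at all scales at once.

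Section 2 states the main result. Section 3 describes the learner and Section 4 proves the lower bound. Section 5 contains the comparisons, whose proofs are in the appendix.

## 2 Preliminaries and notations

Let $G$ have a set $V$ of $n$ vertices and edges $e\subseteq V$ with positive rational weights $w_e$. We call $G$ a graph if every edge has two vertices, and otherwise a hypergraph. For a labeling $y:V\to\{0,\dots,K-1\}$, put
$$\operatorname{cut}(y)=\sum_e w_e\,\mathbf 1[y\text{ is not constant on }e].$$
With one hyperedge for each neighborhood, this counts the points near a class boundary.

We write $S\sim\beta$ when each vertex belongs to $S$ independently with probability $\beta\in(0,1]$. A learner $\mathcal A$ sees $G$, $\beta$, $S$ and $y_S$. Its error $\operatorname{err}_\beta(\mathcal A,y)$ is the expected number of vertices that it misclassifies. The letter $C$ denotes absolute constants, and
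$$\alpha=\sqrt{\log_2(2/\beta)}.$$

We use four standard facts.

- **(F1)** *Gaussian Poincaré inequality.* If $g$ is a standard Gaussian vector and $f$ is Lipschitz, then $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.
- **(F2)** On a compact convex set of diameter at most $D$, run projected gradient ascent with step $D/(\Gamma\sqrt T)$ on any $T$ linear functions of norm at most $\Gamma$. Its total payoff is within $D\Gamma\sqrt T$ of that of any fixed point (Zinkevich, 2003).
- **(F3)** For every $D>0$, a finite subset of $\mathbb R^k$ has a random partition into parts of diameter at most $D$ that separates any $a,a'$ with probability at most $C\sqrt k\,\|a-a'\|/D$ (Charikar et al., 1998).
- **(F4)** Let a graph with nonnegative edge lengths exclude a fixed minor $H$. For every $D>0$, it has a random partition into parts of diameter at most $D$ in its path metric that cuts each edge $e$ with probability at most $C_H\operatorname{length}(e)/D$ (Klein et al., 1993; Fakcharoenphol and Talwar, 2003).

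### 2.1 Minimax risk

For a random *binary* labeling $y$, independent of $S$, define the Bayes risk
$$\operatorname{risk}_\beta(y)=\min_{\mathcal A}\mathbb E\operatorname{err}_\beta(\mathcal A,y).$$
The minimum is over all learners, efficient or not. Put
$$R(\beta,\Phi)=\max_{\operatorname{cut}(y)\le\Phi\text{ a.s.}}\operatorname{risk}_\beta(y),\qquad \bar R(\beta,\Phi)=\max_{\mathbb E\operatorname{cut}(y)\le\Phi}\operatorname{risk}_\beta(y).$$
By the minimax theorem, $R$ is the best worst-case error over binary labelings of cut at most $\Phi$. If some learner satisfies $\operatorname{err}_\beta(\mathcal A,y)\le\psi(\operatorname{cut}(y))$ for all binary $y$, with $\psi$ concave and nondecreasing, then $\bar R(\beta,\cdot)\le\psi$ by Jensen's inequality.

The risk of a mixture is at least the average of the risks. Mixing with a constant labeling therefore gives
$$\bar R(\beta,t\Phi)\le t\,\bar R(\beta,\Phi)\qquad(t\ge1).\tag{1}$$

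**Theorem 1 (Near-optimality on every graph).** *There is a randomized polynomial-time learner $\mathcal A$ with the following properties, for every $G$, every $\beta$ and every labeling $y$ with any number of classes. Write $\Phi=\operatorname{cut}(y)$.*

*(a) For every graph or hypergraph,*
$$\operatorname{err}_\beta(\mathcal A,y)\le C\Big(\bar R\big(\tfrac\beta{44},\alpha\Phi\big)+\tfrac1\beta\Big)\le C\Big(\alpha\,\bar R\big(\tfrac\beta{44},\Phi\big)+\tfrac1\beta\Big).$$

*(b) For every graph and every $\varepsilon\in(0,1]$,*
$$\operatorname{err}_\beta(\mathcal A,y)\le C\Big(R\big(\tfrac\beta{44},\,C\alpha\sqrt{\log_2(2/\varepsilon)}\,\Phi\big)+\varepsilon n+\tfrac1\beta\Big).$$

*(c) For every graph that excludes a fixed minor $H$,*
$$\operatorname{err}_\beta(\mathcal A,y)\le C\Big(R\big(\tfrac\beta{44},C_H\Phi\big)+\tfrac1\beta\Big).$$

The learner is not given $\Phi$, $\varepsilon$ or $H$. With $m=\beta n$ labels expected, the term $1/\beta$ is an error rate of $1/m$.

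### 2.2 Negative-type embeddings with supervision

Let $\mathcal X$ be the set of Gram matrices $X$ of unit vectors $(x_v)_{v\in V}$ for which
$$d(u,v)=\|x_u-x_v\|^2$$
satisfies the triangle inequality. Write $\operatorname{diam}(e)=\max_{u,v\in e}d(u,v)$, and define the compact convex set
$$\mathcal X_\Phi=\Big\{X\in\mathcal X:\sum_ew_e\operatorname{diam}(e)\le2\Phi\Big\}.$$
For a graph with Laplacian $\mathcal L$, the constraint reads $\langle\mathcal L,X\rangle\le2\Phi$. If $Y$ is the one-hot matrix of a labeling with cut at most $\Phi$, then $YY^\top\in\mathcal X_\Phi$.

Fix $\tau=1/n$. The residual of ridge regression at $v$ is
$$\rho(v,S)^2=\min_{a\in\mathbb R^S}\Big\{\Big\|x_v-\sum_{u\in S}a_ux_u\Big\|^2+\tau\|a\|^2\Big\}=x_v^\top\Big(I+\tau^{-1}\sum_{u\in S}x_ux_u^\top\Big)^{-1}x_v.$$
It is nonincreasing in $S$, it equals $1$ for $S=\emptyset$, and
$$|\rho(u,S)-\rho(v,S)|\le\|x_u-x_v\|,\qquad\rho(u,S)\le\sqrt\tau\ \text{ for }u\in S.\tag2$$
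Let $g$ be a standard Gaussian vector and let $\xi_v$ be independent standard normals. Put $g_v=\langle g,x_v\rangle$ and $\tilde g_v=g_v+\sqrt\tau\,\xi_v$. Then $\rho(v,S)^2=\operatorname{Var}(g_v\mid\tilde g_S)$.

Our relaxation is
$$U(\beta,\Phi)=\max_{X\in\mathcal X_\Phi}\ \mathbb E_{S\sim\beta}J(X,S),\qquad J(X,S)=\sum_v\rho(v,S)^2.\tag3$$
The objective is concave in $X$, because
$$J(X,S)=\min_A\big\{\langle(I-A)^\top(I-A),X\rangle+\tau\|A\|_F^2\big\},\tag4$$
where $A$ ranges over $n\times n$ matrices whose columns outside $S$ vanish. The nonzero block of the minimizer $A(X,S)$ is $X_{VS}(X_{SS}+\tau I)^{-1}$.

## 3 Semi-Supervised Learning with a Least Favorable Kernel

### 3.1 Projected gradient method

First suppose that a bound $\Phi$ on the cut is known. Let $T\ge64n^6$ and $X_1=\mathbf 1\mathbf 1^\top$.

**Algorithm 1.**

1. For $t=1,\dots,T$, draw a simulated sample $S_t\sim\beta$. Put $A_t=A(X_t,S_t)$ and $Q_t=(I-A_t)^\top(I-A_t)$. Let $X_{t+1}$ be the projection of $X_t+Q_t/(2n\sqrt T)$ onto $\mathcal X_\Phi$.
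2. Report $\hat U=3+\frac1T\sum_tJ(X_t,S_t)$.
3. Choose $t$ uniformly. Given the real sample $S$, assign to $v$ the observed class with the largest entry in row $v$ of $A(X_t,S)Y$.

Only step 3 reads labels, and it reads only those in $S$. If $S$ is empty, it predicts arbitrarily.

**Proposition 2 (Known cut bound).** *If $\operatorname{cut}(y)\le\Phi$, Algorithm 1 has error at most $2U(\beta,\Phi)+4$. With probability at least $1-2\exp(-2T/n^2)$, we have $U(\beta,\Phi)\le\hat U\le U(\beta,\Phi)+4$. The running time is polynomial in $T$ and the input size.*

*Proof.* Since $J\le n$, we have $\|A_t\|_F\le n$ and $\|Q_t\|_F\le4n^2$. The diameter of $\mathcal X$ is at most $2n$. By (F2), exact projections give average regret at most $1$.

For $\Phi>0$, the set $\mathcal X_\Phi$ contains a ball of unit-diagonal matrices around $(1-\delta)\mathbf 1\mathbf 1^\top+\delta I$, where $\delta$ and the radius have polynomial bit length. For $\Phi=0$ the same holds after identifying the vertices of each component. The ellipsoid method therefore returns feasible approximate projections, accurate enough to add at most $1$ to the average regret. Thus
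$$\frac1T\sum_t\langle Q_t,X\rangle\le\frac1T\sum_t\langle Q_t,X_t\rangle+2\qquad\text{for all }X\in\mathcal X_\Phi.\tag5$$

A misclassified vertex contributes at least $1/2$ to $\|(I-A)Y\|_F^2$. The pairs $(X_t,S)$ and $(X_t,S_t)$ have the same law. So the error is at most $\frac2T\sum_t\mathbb E\langle Q_t,YY^\top\rangle$. By (5) and (4), this is at most $2U+4$.

Each $J(X_t,S_t)$ lies in $[0,n]$ and has conditional mean at most $U$. If $X^*$ attains (3), then (4) and (5) also give
$$\frac1T\sum_tJ(X_t,S_t)\ge\frac1T\sum_tJ(X^*,S_t)-2.$$
Two applications of the Azuma–Hoeffding inequality, each with deviation $1$, prove the claim about $\hat U$. $\square$

### 3.2 Adapting to the cut size

**Proposition 3 (Unknown cut size).** *There is a polynomial-time learner whose error on every $y$ is at most $C\big(U(\beta/2,2\operatorname{cut}(y))+1/\beta\big)$.*

*Proof.* The union of two independent samples of rate $\beta/2$ has rate at most $\beta$. So we can generate two such samples $S',S''$ inside $S$.

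Consider the grid consisting of $0$ and the numbers $2^i\min_ew_e$, $i\ge0$, up to $2\sum_ew_e$. For each grid value compute $\hat U(\Phi)$ at rate $\beta/2$. Take $T$ large enough that all these estimates satisfy Proposition 2 except with probability $1/n$. The exceptional event costs at most one expected mistake, so we fix estimates outside it.

For $0\le j\le\lceil\log_2(n+4)\rceil$, let $\Phi_j$ be the largest grid value with $\hat U(\Phi_j)\le2^j/\beta$, omitting $j$ if there is none. Run an independent copy of Algorithm 1 with $\Phi_j$ and the sample $S'$. Let its output make $m_j$ mistakes, of which $D_j$ lie in $S''$. Return the output whose index $\hat\jmath$ minimizes $D_j+2^j$.

Let $\Phi^*$ be a grid value in $[\operatorname{cut}(y),2\operatorname{cut}(y)]$, and let $i$ be the least index with $\hat U(\Phi^*)\le2^i/\beta$. Then $\Phi_i\ge\operatorname{cut}(y)$ and $U(\beta/2,\Phi_i)\le2^i/\beta$. Hence $\mathbb Em_i\le6\cdot2^i/\beta$ and $\mathbb ED_i\le3\cdot2^i$.

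Given the outputs, $D_j$ is binomial with parameters $m_j$ and $\beta/2$, so $\mathbb E\exp(\beta m_j/4-D_j)\le1$. Therefore
$$\mathbb E\exp\big(\beta m_{\hat\jmath}/4-D_{\hat\jmath}-2^{\hat\jmath}\big)\le\sum_{j\ge0}\exp(-2^j)<1.$$
By Jensen's inequality and the choice of $\hat\jmath$, we get $\beta\,\mathbb Em_{\hat\jmath}/4\le\mathbb ED_i+2^i\le4\cdot2^i$. Finally, $2^i/\beta\le\max\{1/\beta,\ 2U(\beta/2,\Phi^*)+8\}$. $\square$

## 4 Analysis of the Relaxation

We must show that $U$ is large only when every learner fails. Fix a maximizer $X$ of (3). The Gaussian field $(g_v)$ is hard to predict, but thresholding it can cut an edge with probability of order $\sqrt{d(u,v)}$, and we can afford only about $\alpha\,d(u,v)$. We first repair the thresholded field on a small fraction of the vertices. We then show that the repair reveals little to a learner.

### 4.1 Lipschitz rounding of a Gaussian field

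For a scale $s>0$ and an independent uniform $\theta\in[0,1)$, put
$$z_v=\lfloor g_v/s+\theta\rfloor\bmod2.$$

**Proposition 4 (Lipschitz rounding).** *Let $W\subseteq V$, and suppose that $B(v)=\{u\in W:d(u,v)\le s^2/4\}$ has at most $N$ points for each $v\in W$. Let $0<\eta\le1/8$, and put*
$$\kappa=4\ln(2N),\qquad\ell=\eta^{5/2}s^2/\sqrt\kappa.$$
*There is a map $\phi:W\to[0,1]$, determined by $(g,\theta)$, such that $|\phi_u-\phi_v|\le d(u,v)/\ell$ for all $u,v\in W$ and $\mathbb P(\phi_v\ne z_v)\le8\eta$ for all $v\in W$.*

*Proof.* Put $\delta=\eta s$ and $\Lambda=\delta/\ell$. Then $\kappa/\Lambda^2=\eta\delta^2$ and $\ell\le\delta^2$. Define
$$F_v(g)=\max_{u\in B(v)}\{g_u-\Lambda d(u,v)\},\qquad f_v=\tfrac12\big(F_v(g)-F_v(-g)\big).$$
Let $M_v$ be the maximum of $|g_u-g_v|/\sqrt{d(u,v)}$ over $u\in B(v)$ with $d(u,v)>0$, or zero if there is no such $u$. A standard normal $\gamma$ has $\mathbb E\exp(\gamma^2/4)=\sqrt2$. Jensen's inequality thus gives $\mathbb EM_v^2\le\kappa$.

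Let $u^\pm$ attain the maximum in $F_v(\pm g)$. Comparison with $u=v$ gives $\Lambda d(u^\pm,v)\le M_v\sqrt{d(u^\pm,v)}$, that is,
$$\|x_{u^\pm}-x_v\|\le M_v/\Lambda.\tag6$$
The function $f_v-g_v$ is odd and Lipschitz in $g$. Almost everywhere its gradient is $\frac12(x_{u^+}+x_{u^-})-x_v$. By (F1) and (6),
$$\mathbb E(f_v-g_v)^2\le\kappa/\Lambda^2=\eta\delta^2.$$

Call $v$ *safe* if
$$|f_v-g_v|\le\delta,\qquad M_v\le\Lambda\delta,\qquad\operatorname{dist}(g_v/s+\theta,\mathbb Z)>3\eta.$$
These conditions fail with probabilities at most $\eta$, $\eta$ and $6\eta$.

Let $u,v$ be safe with $d(u,v)\le\ell$. By (6) and the triangle inequality for $d$, the maximizers for $v$ lie within $d$-distance $2\delta^2\le s^2/4$ of $u$. They therefore compete in $F_u$, and $F_u(\pm g)\ge F_v(\pm g)-\Lambda\ell$. The same holds with $u$ and $v$ exchanged, so $|f_u-f_v|\le\delta$. Hence $|g_u-g_v|\le3\eta s$, and $z_u=z_v$.

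Let $Z$ be the set of safe vertices with $z_v=0$. Put $\phi_v=\min\{1,d(v,Z)/\ell\}$, where $d(v,\emptyset)=\infty$. This map has the stated Lipschitz constant and equals $z_v$ at every safe vertex. $\square$

### 4.2 Stability of conditional entropy

In principle, a few altered labels could encode all the others. Under random sampling this cannot happen, provided that we halve the label rate.

Entropies are in bits, and $h$ is the binary entropy function, which satisfies $h(t)\le2\sqrt t$. For a random $y\in\{0,1\}^W$, put
$$I_y(c)=\sum_{v\in W}\mathbb E_{S\sim c}\,H\big(y_v\mid y_{(S\cap W)\setminus\{v\}}\big).$$

**Proposition 5 (Stability).** *For jointly distributed $y,y'\in\{0,1\}^W$ and $b\in(0,1]$,*
$$I_y(b/2)\ge I_{y'}(b)-3\sum_{v\in W}h\big(\mathbb P(y_v\ne y'_v)\big).$$

*Proof.* Let $\Sigma$ denote the last sum, and let $H_y(c)=\mathbb E_{S\sim c}H(y_{S\cap W})$. Differentiating in the inclusion probability of each vertex and using the chain rule gives $\frac{d}{dc}H_y=I_y$. Conditioning reduces entropy, so $I_y$ is nonincreasing. Moreover,
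$$|H_y(c)-H_{y'}(c)|\le\mathbb E_{S\sim c}H\big((y\oplus y')_{S\cap W}\big)\le c\,\Sigma.$$
It follows that
$$\tfrac b2I_y(b/2)\ge H_y(b)-H_y(b/2)\ge H_{y'}(b)-H_{y'}(b/2)-\tfrac{3b}2\Sigma\ge\tfrac b2I_{y'}(b)-\tfrac{3b}2\Sigma.\qquad\square$$

### 4.3 A hard labeling at one scale

Put $b=\beta/11$. From now on $p$ and $s$ range over $\{1/2,1/4,\dots\}$. Define the quantile
$$\sigma_p(v)=\max\{t:\mathbb P_{S\sim b}(\rho(v,S)\ge t)\ge p\}.$$
By (2),
$$|\sigma_p(u)-\sigma_p(v)|\le\|x_u-x_v\|.\tag7$$
Let $\eta_p=(p/72)^2$. Call $(p,s)$ *admissible* if $\sqrt\tau\le\eta_ps$. For such a pair, call $v$ *$(p,s)$-hard* if $\sigma_p(v)\ge s$.

Balls around hard vertices are small. Indeed, if $S$ meets $B=\{u\in V:d(u,v)\le s^2/4\}$, then $\rho(v,S)\le s/2+\sqrt\tau<s$ by (2). For a hard $v$ this gives
$$(1-b)^{|B|}\ge p,\qquad\text{so}\qquad|B|\le N:=\frac1{pb}.\tag8$$
This is why the final factor depends on $\beta$ and not on $n$. Proposition 4 applies to any set of hard vertices, with this $N$ and $\eta=\eta_p$. Since $\kappa\le C\alpha^2/p$,
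$$1/\ell\le C\alpha\,p^{-6}s^{-2}.\tag9$$

**Proposition 6 (One scale).** *Let $W$ be a set of $(p,s)$-hard vertices. There is a random binary labeling $y^W$, zero outside $W$, such that*
$$\operatorname{risk}_{b/2}(y^W)\ge p^2|W|/128,$$
*and $y^W$ is nonconstant on any $e\subseteq W$ with probability at most $\operatorname{diam}(e)/\ell$.*

*Proof.* Take $\phi$ from Proposition 4. On $W$ set $y_v=\mathbf 1[\phi_v>t]$, where $t$ is uniform in $(0,1)$. The bound for $e$ follows from the Lipschitz property.

Put $\tilde z_v=\lfloor\tilde g_v/s+\theta\rfloor\bmod2$. Averaging over $\theta$ gives $\mathbb P(\tilde z_v\ne z_v)\le\sqrt\tau\,\mathbb E|\xi_v|/s\le\eta_p$. Hence $\mathbb P(y_v\ne\tilde z_v)\le9\eta_p$.

Fix $v\in W$ and a set $S$ with $\rho(v,S)\ge s$. Condition on $\theta$ and on $\tilde g_u$ for $u\in(S\cap W)\setminus\{v\}$. Then $\zeta=\tilde g_v/s+\theta$ is normal with variance at least $1$. The Fourier series of the square wave gives
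$$\big|\mathbb E(-1)^{\lfloor\zeta\rfloor}\big|\le\frac4\pi\sum_{j\ge1\text{ odd}}\frac{\exp(-\pi^2j^2/2)}j<0.01.$$
So $\tilde z_v$ has conditional entropy at least $1/2$. This remains true if we condition only on the corresponding $\tilde z_u$. Such sets $S$ have probability at least $p$, whence $I_{\tilde z}(b)\ge p|W|/2$. By Proposition 5,
$$I_y(b/2)\ge\big(p/2-18\sqrt{\eta_p}\big)|W|=p|W|/4.$$

Let $q_v$ be the least probability of error in predicting $y_v$ from $S\setminus\{v\}$ and its labels, where $S\sim b/2$. Fano's inequality gives $I_y(b/2)\le\sum_{v\in W}2\sqrt{q_v}$. By Cauchy–Schwarz, $\sum_{v\in W}q_v\ge p^2|W|/64$. The risk equals $(1-b/2)\sum_{v\in W}q_v$. $\square$

### 4.4 Combining the scales

Choose each admissible pair $(p,s)$ with probability $p^9s^2$, choose $\omega$ uniformly in $(0,1)$, and put
$$V_{p,s}=\{v:2s\le\sigma_p(v)<4s\},\qquad W=\{v:d(v,V_{p,s})<\omega s^2\}.$$
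With the remaining probability, put $W=\emptyset$ and read $p^2|W|$ as zero. We say that $W$ *splits* $e$ if $e$ meets both $W$ and its complement.

**Proposition 7 (Random scale).** *Every vertex of $W$ is $(p,s)$-hard, and*
$$\mathbb E\big[p^2|W|\big]\ge2^{-15}U(\beta,\Phi)-C.\tag{10}$$
*Moreover, for every $e\subseteq V$, with $\Delta=\operatorname{diam}(e)$:*

*(i) $\mathbb P(W\text{ splits }e\mid p,s)\le\Delta/s^2$.*

*(ii) If a random variable $\zeta\ge0$ vanishes whenever $e\cap W=\emptyset$, and $\mathbb E[\zeta\mid p,s]\le\Gamma p^{-8}\min\{1,\Delta/s^2\}$, then $\mathbb E\zeta\le10\,\Gamma\Delta$.*

*Proof.* By (7), every $v\in W$ satisfies
$$s<\sigma_p(v)<5s,\tag{11}$$
so it is hard.

A sample $S\sim\beta$ can be coupled to contain eleven independent samples of rate $b$. Since $\rho$ is nonincreasing, $\mathbb P_{S\sim\beta}(\rho(v,S)>\sigma_p(v))\le p^{11}$. Also $\sigma_p(v)=1$ for all small $p$. Classify each outcome by the largest $p$ with $\rho(v,S)\le\sigma_p(v)$. The class of $p$ has probability at most $(2p)^{11}$, so
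$$U(\beta,\Phi)\le\sum_p(2p)^{11}\sum_v\sigma_p(v)^2.$$
If $\sigma_p(v)\ge4\sqrt\tau/\eta_p$, then $v\in V_{p,s}$ for an admissible pair with $s>\sigma_p(v)/4$. As $V_{p,s}\subseteq W$ and $n\tau=1$,
$$\mathbb E\big[p^2|W|\big]\ge\sum_pp^{11}\Big(\frac1{16}\sum_v\sigma_p(v)^2-\eta_p^{-2}\Big).$$
The series $\sum_pp^{11}\eta_p^{-2}=72^4\sum_pp^7$ converges. This proves (10).

Claim (i) holds because $d(\cdot,V_{p,s})$ varies by at most $\Delta$ on $e$.

For (ii), fix $p$. A scale $s$ contributes at most $\Gamma p\min\{s^2,\Delta\}$ to $\mathbb E\zeta$. The scales with $s^2\le4\Delta$ contribute at most $\frac{16}3\Gamma p\Delta$ in total. Fix $v\in e$. If $s^2>4\Delta$ and $e$ can meet $W$, then $s/2<\sigma_p(v)<6s$ by (7) and (11). At most four scales satisfy this. The total for $p$ is thus at most $10\,\Gamma p\Delta$, and $\sum_pp=1$. $\square$

To bound $R$ as well as $\bar R$, we need labelings whose cut is always small. A *piece* is a set $P$, with a cost $c(P)$ and a value $r(P)$, that supports a random binary labeling of cut at most $c(P)$ almost surely and of risk at least $r(P)$ at rate $b/2$.

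**Proposition 8 (Packing).** *Consider a random family of disjoint pieces, each of value at most $r_0$. If its expected total cost is at most $\Psi$ and its expected total value is $\bar r$, then $R(b/2,\Psi)\ge\bar r/2-r_0$.*

*Proof.* If independent labelings on disjoint pieces are added, their risks add and their cuts are subadditive. This settles the case $\Psi=0$.

Let $\Psi>0$, and let $c$ and $r$ be the total cost and value. Some outcome has $r\ge\frac{\bar r}2(1+c/\Psi)$, since the right side has mean at most $\bar r$. In that outcome, take pieces in decreasing order of value per unit cost, stopping before the cost exceeds $\Psi$. Their total value is at least $r\min\{1,\Psi/c\}-r_0\ge\bar r/2-r_0$. $\square$

### 4.5 Near-optimality

**Theorem 9 (The relaxation determines the risk).** *We have $\bar R(\beta,\Phi)\le2U(\beta,\Phi)$. Conversely:*

*(a) For every graph or hypergraph, $U(\beta,\Phi)\le C\big(\bar R(\beta/22,\alpha\Phi)+1\big)$.*

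*(b) For every graph and every $\varepsilon\in(0,1]$,*
$$U(\beta,\Phi)\le C\Big(R\big(\beta/22,\,C\alpha\sqrt{\log_2(2/\varepsilon)}\,\Phi\big)+\varepsilon n+1/\beta\Big).$$

*(c) For every graph that excludes a fixed minor $H$, $U(\beta,\Phi)\le C\big(R(\beta/22,C_H\Phi)+1/\beta\big)$.*

*Proof.* If $\mathbb E\operatorname{cut}(y)\le\Phi$, then $\mathbb E[YY^\top]\in\mathcal X_\Phi$ by convexity. By (4), regression with this kernel makes at most $2U$ mistakes in expectation. This is the first claim.

(a) Draw $(p,s,W)$ as in Section 4.4, and then draw $y=y^W$ from Proposition 6. The risk of this mixture at rate $b/2=\beta/22$ is at least $\mathbb E[p^2|W|]/128$.

Given $(p,s)$, Proposition 7(i) and (9) show that an edge of diameter $\Delta$ is cut with probability at most
$$\min\{1,\ \Delta/s^2+\Delta/\ell\}\le C\alpha p^{-6}\min\{1,\Delta/s^2\}.$$
An edge that misses $W$ is never cut. Proposition 7(ii) now gives
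$$\mathbb E\operatorname{cut}(y)\le C\alpha\sum_ew_e\operatorname{diam}(e)\le2C\alpha\Phi.$$
The claim follows from (10) and (1).

(b) Given $(p,s,W)$, we first partition $W$ into small cells. Call $u,v\in W$ *far* if $d(u,v)>s^2/4$. Averaging over $\theta$ and using the Fourier series of the triangle wave, a far pair satisfies
$$\mathbb P(z_u\ne z_v)=\mathbb E\operatorname{dist}\Big(\frac{g_u-g_v}s,2\mathbb Z\Big)\ge\frac{1-\exp(-\pi^2/8)}2>0.35.$$
So $|\phi_u-\phi_v|=1$ with probability at least $0.35-16\eta_p\ge1/3$.

Map $W$ into $\mathbb R^k$ by $k=\lceil72\log_2(2/\varepsilon)\rceil$ independent copies of $\phi$. By Hoeffding's inequality, the images of a far pair are at distance at least $\sqrt k/2$, except with probability $\varepsilon$. The images of any pair are at distance at most $\sqrt k\,d(u,v)/\ell$.

Apply (F3) with $D=\sqrt k/3$. The resulting partition of $W$ separates $u$ and $v$ with probability at most $C\sqrt k\,d(u,v)/\ell$. It keeps a far pair together with probability at most $\varepsilon$. By (8), the cell of any given vertex has expected size at most $N+\varepsilon n$. Retain the cells of size at most $2(N+\varepsilon n)$. Each vertex of $W$ is retained with probability at least $1/2$.

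For a retained cell $P$, take $y^P$ from Proposition 6 and set
$$c(P)=256p^{-2}\,\mathbb E\operatorname{cut}(y^P),\qquad r(P)=p^2|P|/256\le\varepsilon n+1/\beta.$$
The event $\operatorname{cut}(y^P)>c(P)$ has probability at most $p^2/256$. A learner that predicts zero outside $P$ makes at most $|P|$ mistakes on this event. So conditioning on its complement lowers the risk by at most $p^2|P|/256$, and $P$ is a piece. The expected total value is at least $\mathbb E[p^2|W|]/512$.

An edge $e$ meets at most two cells. Its contribution to $\sum_P\mathbb E\operatorname{cut}(y^P)$ is:

- at most $2w_e$ if $W$ or the partition splits it;
- at most $w_e\min\{1,\Delta/\ell\}$ if it lies inside a cell;
- zero if it misses $W$.

Given $(p,s)$, its expected contribution to the total cost is therefore at most $Cw_e\alpha\sqrt k\,p^{-8}\min\{1,\Delta/s^2\}$. By Proposition 7(ii), the expected total cost is at most $C\alpha\sqrt k\,\Phi$. Apply Proposition 8 and (10).

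(c) Give each edge its $d$-length, apply (F4) with $D=s^2/4$, and intersect the parts with $W$. The path metric dominates $d$, so every nonempty cell $P$ lies in a ball as in (8). Hence $|P|\le N$, and $P$ receives no label with probability at least $p$.

Label all of $P$ by one fair coin. This has risk at least $p|P|/2$. So $P$ is a piece whose cost is its boundary weight and whose value is $p^2|P|/256\le1/\beta$. By (F4) and Proposition 7, the expected total cost is at most $C_H\Phi$, after enlarging $C_H$. Apply Proposition 8 and (10). $\square$

*Proof of Theorem 1.* Use the learner of Proposition 3. Apply Theorem 9 with rate $\beta/2$ and cut bound $2\operatorname{cut}(y)$. In part (a), use (1) to move constants, and then $\alpha$, outside $\bar R$. $\square$

## 5 Comparison with Other Methods

For two classes, the estimator of Holtz et al. (2023) minimizes $\langle Z,\mathcal LZ\rangle$ over $Z\in\mathbb R^{n\times2}$. The constraints are $Z^\top Z=\frac n2I$, $\mathbf 1^\top Z=0$, and that each labeled row is the one-hot vector of its label. The prediction is the larger entry of each row. We consider this estimator before their heuristic cut refinement. Even an exact solution can be far from optimal.

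**Proposition 10 (The Stiefel estimator).** *There are graphs, label rates and binary labelings on which, with probability $1-o(1)$, every global minimizer misclassifies at least $(1/4-o(1))n$ vertices, while the learner of Theorem 1 has error $O(n^{3/4})$.*

Another natural approach is to embed the graph in a random tree (Räcke, 2008; Cesa-Bianchi et al., 2013) and predict by the nearest labeled vertex. More generally, a *copying rule* gives $v$ the label of a vertex $\pi(v,S)\in S$, where $\pi$ may be random but does not depend on the labels.

**Proposition 11 (Copying rules).** *On the hypercube with $n$ vertices and $\beta=n^{-1/2}$, every copying rule has error $\Omega(n)$ on some labeling of cut $n/2$. In contrast, $\bar R(\beta/C,n/2)=O(n/\log n)$ for every constant $C\ge1$.*

Finally, Algorithm 1 certifies its accuracy: with high probability, $2\hat U+4$ bounds its error on all labelings of cut at most $\Phi$. Any learner with such a certificate solves the gap version of the balanced separator problem.

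**Proposition 12 (A barrier for certifying learners).** *Let $C_0\ge1$ be a constant and let $a=a(n)\ge1$. Suppose that a randomized polynomial-time learner $\mathcal A$, given a graph, $\beta$ and $\Phi>0$, also computes without labels a number $u$ that satisfies*
$$\max_{\operatorname{cut}(y)\le\Phi}\operatorname{err}_\beta(\mathcal A,y)\le u\le C_0\big(\bar R(\beta/C_0,a\Phi)+1/\beta\big)$$
*with probability at least $0.99$. Then, for a constant $\varepsilon>0$, one can distinguish in randomized polynomial time between the following cases:*

*(i) some bisection has weight at most $\Phi$;*

*(ii) every cut with at least $\varepsilon n$ vertices on each side has weight greater than $a\Phi/\varepsilon$.*

The best factor known to us for this problem is $a=O(\sqrt{\log n})$ (Arora et al., 2009). Proposition 2 and Theorem 9(a) attain it.

## 6 Conclusion

One polynomial-time learner is nearly optimal on every graph and at every label rate. Its loss depends only on the label rate, and it handles any number of classes while competing with the optimal risk for two.

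The result is theoretical: the running time is a large polynomial, and the constants have not been optimized. We do not know whether the factor $44$ in the number of labels can be removed. Proposition 12 applies only to learners that certify their error, and it remains open whether an efficient learner without a certificate can achieve a constant factor on all graphs.

## Appendix A. Additional Proofs

### A.1 Proof of Proposition 10

Let $N$ be a large fourth power, $V=\{1,\dots,N\}\times\{\pm1\}^2$ and $n=4N$. For each $a\in\{\pm1\}^2$, make the vertices $(i,a)$ a clique with unit weights. Join $(i,a)$ to $(i,a')$ with weight $\omega=\sqrt N$ when $a$ and $a'$ differ in one coordinate. Let the class of $(i,a)$ be determined by $a_1a_2$, so the cut is $4N^{3/2}$. Take $\beta=N^{-3/4}$.

Consider copying one random label within each clique. If a clique has $t$ vertices of one class and receives a label, this makes $2t(N-t)/N$ expected mistakes there, while the clique contributes $t(N-t)$ to the cut. Hence
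$$\bar R(\beta/44,\Psi)\le2\Psi/N+n\exp(-N^{1/4}/44).$$
Theorem 1(a) gives error $O(n^{3/4})$.

The Laplacian has eigenvalues $0,2\omega,2\omega,4\omega$, and all the others lie in $[N,2N]$. The eigenspace of $2\omega$ is spanned by the functions $a_1$ and $a_2$. With probability $1-o(1)$ we have $m=|S|=O(N^{1/4})$.

Start from $Z_0=(a_1,a_2)/\sqrt2$, whose energy is $2\omega n$, and overwrite its labeled rows. The two moment constraints can be restored by applying to the other rows an affine map within $O(m/n)$ of the identity. This gives a feasible $Z$ with $\|Z-Z_0\|_F^2=O(m)$. Since $Nm=o(\omega n)$, the optimal energy is at most $(1+o(1))2\omega n$.

Every feasible $Z$ has energy at least $2\omega n+2\omega\|Z_\perp\|_F^2$, where $Z_\perp$ is its component orthogonal to $a_1$ and $a_2$. So a minimizer has $\|Z_\perp\|_F^2=o(n)$. The difference of its columns has squared norm $n$. It is therefore within squared distance $o(n)$ of some $c_1a_1+c_2a_2$ with $c_1^2+c_2^2=1-o(1)$.

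This function takes the values $\pm(|c_1|+|c_2|)$ on two opposite cliques, and opposite cliques have the same class. All but $o(n)$ vertices of one of them are misclassified. $\square$

### A.2 Proof of Proposition 11

Let $n=2^D$. A Hamming ball of radius $D/10$ has at most $n^{0.47}$ points, so it contains no labeled vertex with probability $1-o(1)$. Label the cube by a uniformly random coordinate, which gives cut $n/2$. A copying rule then errs at each vertex with probability at least $1/10-o(1)$.

For the upper bound, use the low-degree algorithm of Linial et al. (1993). The function $f=(-1)^y$ satisfies $\sum_{A}|A|\hat f(A)^2=2\operatorname{cut}(y)/n$. Its Fourier weight above degree $D/10$ is thus at most $20\operatorname{cut}(y)/(nD)$.

There are at most $n^{0.47}$ remaining coefficients. At rate $\beta'=\beta/C$, each has the unbiased estimate $(\beta'n)^{-1}\sum_{v\in S}f(v)\chi_A(v)$, of variance at most $1/(\beta'n)$. Predicting by the sign of the estimated polynomial gives $\bar R(\beta',\Psi)\le20\Psi/D+Cn^{0.97}$. $\square$

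### A.3 Proof of Proposition 12

Take $\beta=m/n$ for a constant $m$. In case (ii), a random binary labeling with mean cut at most $a\Phi$ has a class of size less than $\varepsilon n$ with probability at least $1-\varepsilon$. Copying one random label to all vertices shows that
$$\bar R(\beta/C_0,a\Phi)\le\big(\exp(-m/C_0)+3\varepsilon\big)n.$$
Choose $m$ large and $\varepsilon\le1/3$ small enough that the assumed upper bound on $u$ is at most $n/100$. If $u>n/100$, answer (i).

Otherwise draw $S\sim\beta$. If $|S|>100m$, answer (ii). If not, run $\mathcal A$ on each of the $2^{|S|}$ binary labelings of $S$. For each output, let $A$ be the set labeled $1$, and use one minimum-cut computation to find $A'$ minimizing
$$\operatorname{cut}(\mathbf 1_{A'})+\frac{20\Phi}n\,|A\triangle A'|.$$
This step is in the spirit of Andersen and Lang (2008). Answer (i) if some $A'$ has cut at most $2\Phi$ and at least $n/3$ vertices on each side. Otherwise answer (ii).

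In case (ii) no such $A'$ exists, so the answer is correct with probability at least $0.99$.

In case (i), suppose that $u\le n/100$ is a valid error bound. With probability at least $0.8$, the run on the labels of the bisection returns a set within $n/20$ vertices of it. The minimum above is then at most $2\Phi$. So $A'$ has cut at most $2\Phi$ and differs from the bisection on at most $3n/20$ vertices, and it is accepted. The total probability of a wrong answer is less than $1/4$. $\square$
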